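# Sharp Bounds on the Multiplier of Stochastic Partial Calmness in Integrated Learning and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Xu derive optimality conditions for integrated learning and optimization (ILO) problems with a nonconvex lower level under stochastic partial calmness. This hypothesis asks for a context-dependent multiplier $\mu(x)$ that makes the value-function penalty exact. We determine how small the multiplier can be taken for a class of problems. The decision set is compact, convex and semialgebraic, the data satisfy Lipschitz conditions, and the lower-level cost has a linear term whose coefficient has a bounded conditional density. If the cost is $C^k$ in the decision, $k\ge2$, a multiplier exists at every strict local minimizer, in all dimensions. Under upper-level quadratic growth one can achieve $P(\mu(X)>t)=o(t^{-(k-2)/(2k-2)})$, and $O(t^{-1/2})$ for polynomial costs. When policies are compared in $L^1$, both bounds are optimal, and for $C^{1,1}$ costs there may be no multiplier at all. The extremal examples are one-dimensional predict-then-optimize problems whose upper-level objective is a parabola.

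**Keywords.** Integrated learning and optimization, stochastic bilevel program, partial calmness, exact penalty, tilt stability

## 1 Introduction

This paper concerns exact penalization of the integrated learning and optimization (ILO) problem

$$
\begin{aligned}
\min_{\theta\in\Theta,\;z(\cdot)}\quad&\mathbb E[L(z(X),X,Y,\theta)]\\
\text{s.t.}\quad&z(x)\in\arg\min_{z\in\mathcal Z}\mathfrak C(z,\theta,x):=\mathbb E_{f_\theta(x)}[c(z,Y)]\quad\text{for a.e. }x\in\mathcal X,
\end{aligned}\tag{1.1}
$$

where $X$ is an observed context, $Y$ is the uncertain data, $f_\theta(x)$ is a predicted distribution of $Y$, and $z(\cdot)$ is a measurable policy. The lower level acts on the prediction, and the upper level chooses the predictor according to the loss $L$ of the resulting decisions.

Write $\ell(z,\theta,x):=\mathbb E[L(z,x,Y,\theta)\mid X=x]$. Denote the lower-level optimality gap and stationary set by

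$$
g(z,\theta,x):=\mathfrak C(z,\theta,x)-\min_{\mathcal Z}\mathfrak C(\cdot,\theta,x),\qquad
S(\theta,x):=\{z\in\mathcal Z:0\in\nabla_z\mathfrak C(z,\theta,x)+\mathcal N_{\mathcal Z}(z)\}.
$$

For nonconvex $\mathfrak C$, Tao and Xu [12] extend the combined approach of Ye and Zhu [15, 16] and consider

$$
\begin{aligned}
\min_{\theta\in\Theta,\;z(\cdot)}\quad&J_\mu(\theta,z):=\mathbb E\big[\ell(z(X),\theta,X)+\mu(X)\,g(z(X),\theta,X)\big]\\
\text{s.t.}\quad&z(x)\in S(\theta,x)\quad\text{for a.e. }x\in\mathcal X.
\end{aligned}\tag{1.2}
$$

*Stochastic partial calmness* means that a local solution of (1.1) remains a local solution of (1.2) for some measurable $\mu\ge0$. *Uniform partial calmness* means that $\mu$ can be taken constant. The first condition is a standing assumption of [12, Theorem 4.4], and it implies the second when $\mu$ is bounded [12, Proposition 4.2]. We ask whether the assumption can be proved, and how far "measurable" can be improved towards "bounded".

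In deterministic bilevel programming, partial calmness is known to be restrictive; see Mehlitz et al. [10]. For the combined program, Ke et al. [9] prove that it is generic when the upper-level variable is one-dimensional; Bai et al. [1] give a recent account. Our upper bounds are closer in method to work on random linear perturbations. Drusvyatskiy et al. [5] establish generic stability of minimizers for semialgebraic problems, and Beier and Vöcking [2] and Friedlander [8] give quantitative bounds for discrete problems. We combine an estimate of Carlier et al. [4] on near-singularities of convex functions with the polynomial approximation method of Yomdin [17]. We know of no earlier bounds on the distribution of $\mu(X)$.

Put $\alpha_k:=(k-2)/(2k-2)$. Our results are the following.

- **(a)** Suppose that $\mathfrak C$ is $C^k$ in $z$, $k\ge2$, and that the compactness, semialgebraicity, Lipschitz and density conditions of Assumptions 1 and 2 hold. Then stochastic partial calmness holds at every strict local minimizer. Under quadratic growth, an explicit multiplier has tail $o(t^{-\alpha_k})$, and tail $O(t^{-1/2})$ if the cost is polynomial (Theorem 3.7). The exponents do not depend on any dimension. Quadratic growth holds after almost every linear perturbation of the loss in $\theta$ (Corollary 3.8).

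- **(b)** Suppose that the decision has a regular jump at some context and that the upper-level objective grows at most quadratically. Then every multiplier has tail at least of order $t^{-1/2}$ (Theorem 4.3). Thus uniform partial calmness fails, and even $\mathbb E\sqrt{\mu(X)}$ is infinite.

- **(c)** For each $k\ge2$, the bound $o(t^{-\alpha_k})$ cannot be replaced by any prescribed faster rate. For $C^{1,1}$ costs, stochastic partial calmness can fail despite quadratic growth (Theorem 4.6). These examples use the "smart predict, then optimize" (SPO) loss of Elmachtoub and Grigas [7].

In (b) and (c), policies are compared in $L^1$; see Definition 2.1.

Section 2 collects definitions and tools. Sections 3 and 4 prove the upper and lower bounds, and Section 5 applies them to SPO problems. The Appendix proves two lemmas of convex analysis.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(y,r)$ for a closed ball, $|E|$ for Lebesgue measure, $\operatorname{co}$ for the convex hull, and $\mathcal N_{\mathcal Z}$ for the normal cone. The decision lies in $\mathbb R^d$. The symbol $C_d$ denotes constants depending only on $d$. A function is $C^{1,1}$ if its gradient is Lipschitz. We abbreviate $P(X\in E)$ to $P(E)$, and $P(\mu(X)>t)$ to $P(\mu>t)$.

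## 2 Calmness Multipliers and Tilted Problems

### 2.1 Calmness multipliers

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal Z$ is nonempty, compact and convex. The sets $\Theta$ and $\mathcal X$ are compact. The functions $\ell$, $\mathfrak C$ and $\nabla_z\mathfrak C$ are continuous.

Let $\mathcal Z^*(\theta,x)$ be the lower-level solution set, and put

$$
v(\theta,x):=\min_{z\in\mathcal Z^*(\theta,x)}\ell(z,\theta,x),\qquad V(\theta):=\mathbb E[v(\theta,X)].
$$

The function $v$ is bounded and lower semicontinuous, so $V$ is lower semicontinuous by Fatou's lemma. The minimum is attained by a measurable policy [11, Theorem 14.37]. Hence (1.1) amounts to minimizing $V$. We say that $V$ has *quadratic growth* at $\bar\theta$ if, for some $\gamma>0$, we have $V(\theta)\ge V(\bar\theta)+\gamma\|\theta-\bar\theta\|^2$ for all $\theta\in\Theta$ near $\bar\theta$.

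**Definition 2.1 (Calmness multiplier).** Let $\bar\theta$ be a local minimizer of $V$ with $\mathcal Z^*(\bar\theta,x)=\{\bar z(x)\}$ for a.e. $x$. A measurable $\mu:\mathcal X\to[0,\infty)$ is a *calmness multiplier* at $\bar\theta$ if $J_\mu(\theta,z)\ge V(\bar\theta)$ for every feasible point of (1.2) with $\|\theta-\bar\theta\|+\mathbb E\|z(X)-\bar z(X)\|$ sufficiently small.

No topology on policies is specified in [12]. Since $\mathcal Z$ is compact, all $L^p$ norms with $1\le p<\infty$ give the same definition. Our upper bounds do not require $z$ to be near $\bar z$, so they hold for any topology on policies. Our lower bounds apply in particular when the policy is minimized out, as in the reformulation [12, (4.6)]. We do not claim them for the $L^\infty$ topology.

### 2.2 Tilted problems

Let $K\subset\mathbb R^d$ be nonempty and compact with diameter at most $D$, and let $F:K\to\mathbb R$ be lower semicontinuous. For a *tilt* $y\in\mathbb R^d$, put

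$$
F_y(z):=F(z)-y^\top z,\qquad A_F(y):=\arg\min_KF_y,\qquad\varphi(y):=-\min_KF_y.
$$

The function $\varphi$ is convex, $\partial\varphi(y)=\operatorname{co}A_F(y)$, and the distributional Laplacian of $\varphi$ is a nonnegative measure $\nu$. Define

$$
\omega(y,r):=\operatorname{diam}\partial\varphi(B(y,r)),
$$

$$
G_F(s):=\{y:\text{ there is }z\in K\text{ with }F_y(z')\ge F_y(z)+s\|z'-z\|^2\text{ for all }z'\in K\},\qquad s>0.
$$

The first lemma below is essentially contained in the proof of [4, Theorem 2.1]. The second is a maximal-function estimate of a standard kind. Both are proved in the Appendix.

**Lemma 2.2.** For all $y$ and all $r,R>0$:

- (i) $\nu(B(y,r))\le C_dDr^{d-1}$;
- (ii) $\omega(y,r)\le C_dr^{1-d}\nu(B(y,4r))$;
- (iii) $\int_{B(0,R)}\omega(y,r)\,dy\le C_dDr(R+4r)^{d-1}$.

**Lemma 2.3.** Every ball $B$ of radius $R$ satisfies $|B\setminus G_F(s)|\le C_d\,sDR^{d-1}$.

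We also use the following case of Wongkew's theorem [14].

**Lemma 2.4.** Let $W\subset\mathbb R^d$ be the zero set of a nonzero polynomial of degree at most $n$. In any ball of radius $\rho$, the points within distance $r$ of $W$ have measure at most $C(d,n)\,r\rho^{d-1}$.

## 3 Stochastic Partial Calmness: Upper Bounds

### 3.1 Stable tilts

In this subsection $K$ is compact and convex. The next definition is a global, quantitative form of the uniform quadratic growth studied by Drusvyatskiy and Lewis [6].

**Definition 3.1 (Stable tilt).** A tilt $y$ is *$r$-stable* for $F$ if $B(y,r)\subset G_F(r)$.

We need two properties. Stability survives small perturbations, and it separates the minimizer from all other stationary points.

**Lemma 3.2.** Let $B(y,r)\subset G_F(s)$. Suppose that $e$ is $C^1$, and that on $K$ its gradient is bounded by $r$ and is $s$-Lipschitz. Then $y\in G_{F+e}(s/2)$.

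**Proof.** For $y'\in B(y,r)$, let $z_F(y')$ be the unique minimizer of $F_{y'}$. Adding the growth inequalities at two tilts shows that $z_F$ is $1/(2s)$-Lipschitz. Hence $z\mapsto z_F(y-\nabla e(z))$ is a contraction of $K$. Let $z_0$ be its fixed point, and put $y_0:=y-\nabla e(z_0)$. Then

$$
(F+e)_y(z)-(F+e)_y(z_0)=\big[F_{y_0}(z)-F_{y_0}(z_0)\big]+\big[e(z)-e(z_0)-\nabla e(z_0)^\top(z-z_0)\big].
$$

The first bracket is at least $s\|z-z_0\|^2$, and the second is at least $-\frac s2\|z-z_0\|^2$. ∎

**Lemma 3.3.** Let $\nabla F$ be $\Lambda$-Lipschitz on $K$, and let $y$ be $r$-stable with $A_F(y)=\{z^*\}$. Every stationary point $z$ of $F_y$ on $K$ satisfies

$$
F_y(z)-F_y(z^*)\ge\frac{r^2}{4\Lambda}\|z-z^*\|.
$$

**Proof.** Since $y\in G_F(r)$, it suffices to show that $\|z-z^*\|\le r/(4\Lambda)$ forces $z=z^*$.

Let $y'$ minimize $\varphi(y')-z^\top y'+\|y'-y\|^2/(4\Lambda)$. Comparing with the value at $y$ and using $z^*\in\partial\varphi(y)$ gives

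$$
\|y'-y\|^2/(4\Lambda)\le(z-z^*)^\top(y'-y).
$$

Thus $\|y'-y\|\le r$, so $\partial\varphi(y')=A_F(y')$ is a singleton $\{z'\}$. Optimality of $y'$ gives $y'=y-2\Lambda(z'-z)$.

It follows that both $z$ and $z'$ are stationary points on $K$ of the strongly convex function $F_y+\Lambda\|\cdot-z\|^2$. Hence $z'=z$. Then $y'=y$, and so $z=z^*$. ∎

### 3.2 The volume of the set of unstable tilts

In this subsection $\mathcal Z$ is also semialgebraic, $k\ge2$ is an integer, and $D:=\max\{1,\operatorname{diam}\mathcal Z\}$. We begin with polynomials.

**Lemma 3.4.** There is a constant $C_0=C_0(\mathcal Z,k)$ with the following property. Let $T$ be a polynomial of degree at most $k$, let $a\in\mathcal Z$, and let $s,\delta>0$. Put $K:=\mathcal Z\cap B(a,\delta)$, $r:=s\delta$ and

$$
U:=\{y:B(y,2r)\not\subset G_{T|K}(s)\}.
$$

Then $U$ meets every line in at most $C_0$ intervals, and $|U\cap B|\le C_0r\rho^{d-1}$ for every ball $B$ of radius $\rho$.

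**Proof.** By the Tarski–Seidenberg theorem [3], the statements $y\in U$ and $y\in G_{T|K}(s)$ are Boolean combinations of sign conditions on finitely many polynomials in $y,a,s,\delta$ and the coefficients of $T$. These polynomials depend only on $\mathcal Z$ and $k$. Restricting them to a line proves the first assertion.

Now fix all variables except $y$, and multiply those polynomials that do not vanish identically. The product is nonzero and has bounded degree, and its zero set $W$ contains the boundary of $G_{T|K}(s)$. By Lemma 2.3, the complement of $G_{T|K}(s)$ contains no ball of radius $C_dr$. Every point of $U$ is therefore within $(C_d+2)r$ of $W$, and Lemma 2.4 applies. ∎

The next proposition is the main estimate. Many Taylor polynomials are needed to describe a smooth function on $\mathcal Z$. The proof shows that, on average, only $O(1/\delta)$ changes of polynomial occur along a line of tilts. This is why the exponent does not depend on $d$.

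**Proposition 3.5.** Let $F\in C^k(\mathbb R^d)$ and $s,\delta\in(0,1]$. Suppose that for each $a\in\mathcal Z$ the degree-$k$ Taylor polynomial $T_a$ of $F$ at $a$ satisfies

$$
\|\nabla^2(F-T_a)\|\le s\quad\text{on }K_a:=\mathcal Z\cap B(a,\delta).\tag{3.1}
$$

Then the tilts in $B(0,R)$ that are not $\frac{s\delta}{2D}$-stable for $F|\mathcal Z$ have measure at most $Cs$, where $C$ depends only on $\mathcal Z$, $k$ and $R$.

**Proof.** Put $r:=s\delta$. The symbols $\varphi,\nu,\omega,A_F$ refer to $F|\mathcal Z$. Let $U_a$ be the set given by Lemma 3.4 for $T_a$ and $K_a$.

*Step 1: localization.* We claim that $y$ is $r/(2D)$-stable if, for some $a\in\mathcal Z$,

$$
y\notin U_a\quad\text{and}\quad\partial\varphi(B(y,2r))\subset B(a,\delta/8).\tag{3.2}
$$

Let $y'\in B(y,r)$ and $z_0\in A_F(y')$. By (3.1), $\|\nabla(F-T_a)\|\le r$ on $K_a$. Lemma 3.2 therefore gives $y'\in G_{F|K_a}(s/2)$. As $z_0\in K_a$ and $s/2\ge r/(2D)$, the required growth inequality holds on $K_a$.

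For $z\in\mathcal Z\setminus K_a$, put $u:=(z-z_0)/\|z-z_0\|$ and take $z_1\in A_F(y'+ru)$. Then $\|z_1-z_0\|\le\delta/4\le\|z-z_0\|/2$. Hence

$$
F_{y'}(z)\ge F_{y'}(z_1)+ru^\top(z-z_1)\ge F_{y'}(z_0)+\frac r2\|z-z_0\|\ge F_{y'}(z_0)+\frac r{2D}\|z-z_0\|^2.
$$

This proves the claim.

*Step 2: choosing a polynomial for each tilt.* Let $\zeta$ be the convolution of $\nabla\varphi$ with a smooth probability density supported in $B(0,r)$. Then $\zeta$ is smooth and $\zeta(y)\in\operatorname{co}\partial\varphi(B(y,r))\subset\mathcal Z$.

Partition $\mathbb R^d$ into half-open cubes with vertices in $t+\beta\mathbb Z^d$, where $\beta:=\delta/(16\sqrt d)$. The shift $t\in[0,\beta)^d$ is chosen in Step 3. Select a point of $\mathcal Z$ in each cube that meets $\mathcal Z$, and let $a(y)$ be the point selected in the cube containing $\zeta(y)$.

If $\omega(y,2r)\le\delta/16$, the inclusion in (3.2) holds with $a=a(y)$. By Lemma 2.2(iii) and Markov's inequality, the tilts in $B(0,R)$ with $\omega(y,2r)>\delta/16$ have measure at most $Cr/\delta=Cs$. It remains to bound $|E\cap B(0,R)|$, where

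$$
E:=\{y:y\in U_{a(y)}\}.
$$

*Step 3: counting changes along lines.* By Lemma 3.4, there is $H=H(\mathcal Z,k)$ such that each $U_a$ fills at most half of any cube of side $\rho:=Hr$. Put $Q:=[-R-H,R+H]^d$.

The Jacobian of $\zeta$ is positive semidefinite, and its trace is a mollification of $\nu$. Lemma 2.2(i) therefore gives $\int_Q|\partial_i\zeta_j|\le C$ for all $i,j$.

For a chord $I$ of $Q$ parallel to the $i$th axis, let $n(I)$ count the points of $I$ at which $\zeta_j\in t_j+\beta\mathbb Z$ for some $j$. By the one-dimensional area formula, the average of $n(I)$ over $t$ is at most $\beta^{-1}\sum_j\int_I|\partial_i\zeta_j|$. We can thus fix $t$ so that

$$
\int(1+n(I))\,dI\le C/\delta,\tag{3.3}
$$

where we integrate over the $d-1$ transverse coordinates and sum over the $d$ directions.

Let $\sigma(y):=(a(y),\mathbf 1_E(y))$. Between consecutive points counted by $n(I)$, the label $a(y)$ is constant. By Lemma 3.4, removing at most $C(1+n(I))$ points from $I$ leaves intervals on which $\sigma$ is constant.

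A step of length at most $\rho$ along $I$ can change $\sigma$ only if it starts within $\rho$ of a removed point. Split a displacement into $d$ coordinate steps and use (3.3). For every $\xi\in[0,\rho]^d$ we obtain

$$
|\{y\in B(0,R):\sigma(y+\xi)\ne\sigma(y)\}|\le C\rho/\delta=CHs.\tag{3.4}
$$

If $y\in E$ and $\sigma(y+\xi)=\sigma(y)$, then $y+\xi\in U_{a(y)}$. By the choice of $H$, this happens for at most half of the $\xi\in[0,\rho]^d$. Averaging (3.4) over $\xi$ gives $|E\cap B(0,R)|\le2CHs$. ∎

### 3.3 Existence and tail of a calmness multiplier

We now specify the class of ILO problems.

**Assumption 2.** The set $\mathcal Z$ is semialgebraic, and

$$
\mathfrak C(z,\theta,x)=h(z,\theta,w(x))-m(\theta,x)^\top z
$$

with continuous vector-valued maps $w$ and $m$. For an integer $k\ge2$ and constants $\Lambda,\bar p>0$:

- (a) $h$ and its $z$-derivatives up to order $k$ are continuous on $\mathbb R^d\times\Theta\times w(\mathcal X)$;
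- (b) on $\mathcal Z\times\Theta\times\mathcal X$, the maps $\ell$ and $\nabla_z\mathfrak C$ are $\Lambda$-Lipschitz in $z$, and the maps $\nabla_z\mathfrak C$ and $\nabla^2_{zz}\mathfrak C$ are $\Lambda$-Lipschitz in $\theta$;
- (c) for every $\theta\in\Theta$, the conditional law of $m(\theta,X)$ given $w(X)$ has a density bounded by $\bar p$.

If $c(z,y)=h(z)-y^\top z$, then $m$ is the predicted mean and $w$ can be taken constant. An arbitrary smooth cost also takes this form after a term $-\xi^\top z$ is added, where $\xi$ is an independent, observed, bounded random vector with bounded density. In that case $x=(w,\xi)$.

Fix $\bar\theta\in\Theta$ and define the *stability radius*

$$
\varrho(x):=\sup\{r\in(0,1]:0\text{ is }r\text{-stable for }\mathfrak C(\cdot,\bar\theta,x)|\mathcal Z\},\qquad\sup\emptyset:=0.
$$

By compactness of $\mathcal Z$, stability is a closed condition on $(x,r)\in\mathcal X\times(0,1]$. Thus $\varrho$ is measurable, and a positive supremum is attained.

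The loss in value caused by a finite penalty $M$ is

$$
\Delta_M(\theta,x):=v(\theta,x)-\min_{z\in S(\theta,x)}\{\ell(z,\theta,x)+Mg(z,\theta,x)\}.
$$

It is nonnegative and nonincreasing in $M$.

**Proposition 3.6.** Let Assumptions 1 and 2 hold.

- (i) As $r\downarrow0$, $P(\varrho<r)=o(r^{(k-2)/(k-1)})$. In particular, $\varrho(X)>0$ almost surely. If $h$ is a polynomial of degree at most $k$ in $z$, then $P(\varrho<r)=O(r)$.
- (ii) There is $C_1\ge1$ such that $\mathbb E[\Delta_M(\theta,X)]\le C_1/M$ for all $\theta\in\Theta$ and $M\ge1$.

**Proof.** Choose $R$ with $\|m\|\le R$.

Part (i). Fix $\epsilon\in(0,1]$. The $k$th derivatives of $h$ are uniformly continuous on compact sets. Hence, for all small $\delta$, every $F=h(\cdot,\bar\theta,w)$ satisfies (3.1) with $s=\epsilon\delta^{k-2}$.

Put $r:=\epsilon\delta^{k-1}/(2D)$. Conditioning on $w(X)$ and applying Proposition 3.5 gives

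$$
P(\varrho<r)\le\bar pC\epsilon\delta^{k-2}=\bar pC\,\epsilon^{1/(k-1)}(2Dr)^{(k-2)/(k-1)}.
$$

Since $\epsilon$ is arbitrary, the first assertion follows. For a polynomial, (3.1) holds with $\delta=1$ and every $s$, which gives the second bound.

Part (ii). Fix $(\theta,x)$, and put $F:=h(\cdot,\theta,w(x))|\mathcal Z$, $y:=m(\theta,x)$ and $\epsilon:=\Lambda/M$. Let $z^*\in A_F(y)$, let $z_M$ minimize $\ell+Mg$ over all of $\mathcal Z$, and put $\rho:=\|z_M-z^*\|$. Then $\Delta_M(\theta,x)\le\Lambda\rho$.

Suppose $\rho>0$. Put $u:=(z_M-z^*)/\rho$ and take $z'\in A_F(y+2\epsilon u)$. Optimality of $z'$ and of $z_M$ gives

$$
2\epsilon u^\top(z_M-z')\le F_y(z_M)-F_y(z')\le\epsilon\|z_M-z'\|.
$$

Since $\|z'-z^*\|\le\omega:=\omega(y,2\epsilon)$, we get $2(\rho-\omega)\le\rho+\omega$. Therefore $\Delta_M(\theta,x)\le3\Lambda\,\omega(y,2\Lambda/M)$. Now condition on $w(X)$ and apply Lemma 2.2(iii). ∎

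We can now state the upper bound. The multiplier is built so that, at each $\theta$, every context either is penalized exactly or carries a weight large enough for Proposition 3.6(ii).

**Theorem 3.7.** Let Assumptions 1 and 2 hold, and let $\bar\theta$ be a strict local minimizer of $V$.

- (i) There is a calmness multiplier at $\bar\theta$.
- (ii) If $V$ has quadratic growth at $\bar\theta$, then $\mu=\kappa\varrho^{-2}$ is a calmness multiplier for every sufficiently large constant $\kappa$, and
$$
P(\mu>t)=o(t^{-\alpha_k})\quad\text{as }t\to\infty.
$$
If, in addition, $h$ is a polynomial of degree at most $k$ in $z$, then $P(\mu>t)=O(t^{-1/2})$.

In both parts, $J_\mu(\theta,z)\ge V(\bar\theta)$ holds for all $\theta$ near $\bar\theta$ and all policies feasible in (1.2).

**Proof.** Since $\varrho>0$ almost surely, the lower-level solution at $\bar\theta$ is almost surely unique. We set $\mu=0$ on the null set $\{\varrho=0\}$ and ignore that set below.

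Part (i). Choose $\tau_0>0$ with $V(\theta)>V(\bar\theta)$ for $0<\|\theta-\bar\theta\|\le\tau_0$. For $\tau>0$, put

$$
\psi(\tau):=\min\Big\{1,\ \inf\{V(\theta)-V(\bar\theta):\theta\in\Theta,\ \tau\le\|\theta-\bar\theta\|\le\tau_0\}\Big\}.
$$

This function is nondecreasing, and it is positive because $V$ is lower semicontinuous. Define

$$
\mu(x):=\max\left\{\frac{16\Lambda^2}{\varrho(x)^2},\ \frac{C_1}{\psi(\varrho(x)/(2\Lambda))}\right\}.\tag{3.5}
$$

Fix $\theta\in\Theta$ with $\tau:=\|\theta-\bar\theta\|\le\tau_0$. We distinguish two cases.

Suppose $\varrho(x)\ge2\Lambda\tau$. The gradient and Hessian of $\mathfrak C(\cdot,\theta,x)-\mathfrak C(\cdot,\bar\theta,x)$ are bounded by $\varrho(x)/2$ on $\mathcal Z$. Applying Lemma 3.2 at each tilt in $B(0,\varrho(x)/2)$ shows that $0$ is $\varrho(x)/2$-stable for $\mathfrak C(\cdot,\theta,x)$. Let $z^*$ be its minimizer. For every $z\in S(\theta,x)$, Lemma 3.3 gives

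$$
\mu(x)g(z,\theta,x)\ge\Lambda\|z-z^*\|\ge v(\theta,x)-\ell(z,\theta,x).
$$

Thus $\Delta_{\mu(x)}(\theta,x)=0$. This also settles the case $\tau=0$.

Suppose instead that $\varrho(x)<2\Lambda\tau$. Then $\mu(x)\ge M:=C_1/\psi(\tau)\ge1$, so $\Delta_{\mu(x)}(\theta,x)\le\Delta_M(\theta,x)$.

For $\tau>0$ and every feasible policy, the two cases and Proposition 3.6(ii) give

$$
J_\mu(\theta,z)\ge V(\theta)-\mathbb E[\Delta_M(\theta,X)]\ge V(\theta)-\psi(\tau)\ge V(\bar\theta).
$$

Part (ii). For small $\tau_0$ we have $\psi(\tau)\ge\min\{1,\gamma\tau^2\}$. As $\varrho\le1$, the function (3.5) is at most $\kappa\varrho^{-2}$ for large $\kappa$. Increasing a multiplier preserves the inequality just proved. Finally, $P(\kappa\varrho^{-2}>t)=P(\varrho<\sqrt{\kappa/t})$, and Proposition 3.6(i) applies. ∎

**Corollary 3.8.** Let Assumptions 1 and 2 hold, and replace $L$ by $L-a^\top\theta$. For Lebesgue almost every $a$, the conclusions of Theorem 3.7(ii) hold at every local minimizer.

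**Proof.** Apply Lemma 2.3 to $V|K$, where $K$ ranges over the nonempty intersections of $\Theta$ with closed balls of rational center and radius. Almost every $a$ belongs to $\bigcup_{s>0}G_{V|K}(s)$ for all these $K$. Each local minimizer of $V(\theta)-a^\top\theta$ is a minimizer on one such $K$ that is a neighborhood of it in $\Theta$. It therefore has quadratic growth. ∎

## 4 Stochastic Partial Calmness: Lower Bounds

All the lower bounds come from replacing the optimal decision by another stationary point on a small set of contexts.

**Lemma 4.1.** Let $\mu$ be a calmness multiplier at $\bar\theta$. There is $\epsilon_0\in(0,1]$ with the following property. Let $\theta\in\Theta$ satisfy $\|\theta-\bar\theta\|\le\epsilon_0$, let $P(E)\le\epsilon_0$, and let $\tilde z$ be a measurable selection of $S(\theta,\cdot)$ on $E$ such that

$$
\ell(\tilde z(x),\theta,x)+\mu(x)g(\tilde z(x),\theta,x)\le v(\theta,x)-\lambda\quad\text{for }x\in E.
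$$

Then $\lambda P(E)\le V(\theta)-V(\bar\theta)$.

**Proof.** Let $z_\theta$ be a measurable policy attaining $v(\theta,\cdot)$. By compactness and almost sure uniqueness at $\bar\theta$, we have $z_\theta\to\bar z$ almost surely, and hence in $L^1$, as $\theta\to\bar\theta$.

Use $\tilde z$ on $E$ and $z_\theta$ elsewhere. For small $\epsilon_0$ this policy lies in the neighborhood of Definition 2.1, and its penalized value is at most $V(\theta)-\lambda P(E)$. ∎

### 4.1 A single switch

This subsection does not use Assumption 2.

**Definition 4.2 (Regular switch).** A point $(\bar\theta,x_0)$ in the interior of $\Theta\times\mathcal X$ is a *regular switch* if the following conditions hold.

- (a) Near this point there are continuous maps $z^\pm(\theta,x)\in S(\theta,x)$ with $\mathcal Z^*(\theta,x)\subset\{z^+(\theta,x),z^-(\theta,x)\}$.
- (b) The function $q(\theta,x):=\mathfrak C(z^-(\theta,x),\theta,x)-\mathfrak C(z^+(\theta,x),\theta,x)$ is $C^1$. At $(\bar\theta,x_0)$ we have $q=0$, $\nabla_\theta q\ne0$ and $\nabla_xq\ne0$.
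- (c) At $(\bar\theta,x_0)$, the loss $\ell$ is smaller at $z^-$ than at $z^+$.
- (d) Near $x_0$, the context $X$ has a density bounded away from zero.

In words, two decisions with different losses exchange optimality across a hypersurface of contexts that moves with $\theta$.

**Theorem 4.3.** Let $\bar\theta$ be as in Definition 2.1, and suppose that there is a regular switch $(\bar\theta,x_0)$.

- (i) If $V$ is differentiable at $\bar\theta$, every calmness multiplier satisfies $tP(\mu>t)\to\infty$. In particular, none is integrable.
- (ii) If $V(\theta)-V(\bar\theta)=O(\|\theta-\bar\theta\|^2)$, every calmness multiplier satisfies $\liminf_{t\to\infty}t^{1/2}P(\mu>t)>0$. In particular, $\mathbb E\sqrt{\mu(X)}=\infty$.
- (iii) If $V$ is constant near $\bar\theta$, there is no calmness multiplier.

**Proof.** Let $\mu$ be a calmness multiplier, and put $\Psi(\tau):=\sup_{\|\theta-\bar\theta\|\le\tau}V(\theta)-V(\bar\theta)$.

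Choose a unit vector $u$, a ball $U$ around $x_0$, and $b,\lambda>0$ as follows. With $\theta_s:=\bar\theta+su$, for all $x\in U$ and all small $s\ge0$, we require $b\le\partial_sq(\theta_s,x)\le2b$, and we require the loss at $z^+$ to exceed the loss at $z^-$ by at least $2\lambda$. Put

$$
W_\tau:=\{x\in U:-b\tau/2<q(\bar\theta,x)<0\}.
$$

As $\tau\downarrow0$, we have $P(W_\tau)\to0$. Conditions (b) and (d) also give $P(W_\tau)\ge2c_0\tau$ for some $c_0>0$ and all small $\tau$.

Fix a small $\tau$ and $M\ge2\lambda/(b\tau)$. For $s\in[0,\tau]$, let

$$
E_s:=\{x\in W_\tau:\mu(x)\le M,\ 0<q(\theta_s,x)\le\lambda/M\}.
$$

On $E_s$, the unique lower-level solution is $z^+$. Choosing $z^-$ reduces the loss by at least $2\lambda$ and incurs a penalty of at most $\lambda$. Lemma 4.1 gives $\lambda P(E_s)\le\Psi(\tau)$.

For $x\in W_\tau$, the function $s\mapsto q(\theta_s,x)$ crosses all of $(0,\lambda/M]$ during $[0,\tau]$. The crossing takes time at least $\lambda/(2bM)$. Integrating over $s$ yields

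$$
P(W_\tau\cap\{\mu\le M\})\le2bM\tau\Psi(\tau)/\lambda^2.
$$

Consequently, for all small $\tau$,

$$
M\tau\ge\frac{2\lambda}b\ \text{ and }\ M\Psi(\tau)\le\frac{c_0\lambda^2}{2b}\quad\Longrightarrow\quad P(\mu>M)\ge c_0\tau.\tag{4.1}
$$

For part (i), we have $\Psi(\tau)=o(\tau)$. Apply (4.1) with $\tau=A/M$ and $M\to\infty$, where $A$ is fixed but arbitrarily large.

For part (ii), take $\tau=aM^{-1/2}$ with a small fixed $a>0$.

For part (iii), keep $\tau$ fixed and let $M\to\infty$. This contradicts the finiteness of $\mu$. ∎

### 4.2 Many switches and finite smoothness

Let $h\in C^1(\mathbb R)$ satisfy $h(0)=0$ and $h(2)=2$, and put $R:=1+\max_{[0,2]}|h'|$. Consider the ILO problem with

$$
\begin{gathered}
\mathcal Z=[0,2],\qquad\Theta=[-1,1],\qquad X\sim\mathrm{Unif}[-R,R],\qquad Y=2X-1,\\
c(z,y)=h(z)-yz,\qquad f_\theta(x)=\text{the point mass at }x+\theta,\\
L(z,x,y,\theta)=c(z,y)-\min_{\mathcal Z}c(\cdot,y).
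\end{gathered}\tag{4.2}
$$

Thus the intercept of a misspecified linear predictor is fitted with the SPO loss. The lower-level solution is almost surely unique, because the convex function $\varphi$ associated with $h|\mathcal Z$ is differentiable almost everywhere. If $h\in C^k$ with $k\ge2$, Assumption 2 holds.

**Lemma 4.4.** For every such $h$, we have $V(\theta)=V(0)+\theta^2/R$ on $\Theta$.

**Proof.** Put $y=x+\theta$. For a.e. $x$, the decision is $z=\varphi'(y)$, and $h(z)=y\varphi'(y)-\varphi(y)$. Therefore

$$
c(z,2x-1)=(1+2\theta-y)\varphi'(y)-\varphi(y)=\frac d{dy}\big[(1+2\theta-y)\varphi(y)\big].
$$

By the choice of $R$, we have $\varphi(\theta-R)=0$ and $\varphi(\theta+R)=2(\theta+R-1)$. The expected cost is thus $(\theta^2-(R-1)^2)/R$. The remaining term of $L$ does not depend on $\theta$. ∎

We may therefore insert switches into $h$ without changing the shape of $V$. As in the classical examples for Sard's theorem, we stack many rescaled copies of one step.

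Fix a smooth $\chi:[0,1]\to[-\frac12,\frac12]$ with these properties:

- $\chi(1-u)=-\chi(u)$;
- $\chi=-\frac12$ near $0$, and $\chi(u)=u-\frac14$ near $\frac14$;
- $\chi<0$ on $[0,\frac14)$, and $\chi>0$ on $(\frac14,\frac12)$.

The primitive of $\chi$ has exactly two minimizers, $\frac14$ and $\frac34$. Hence there is $\xi_0\in(0,\frac12)$ such that, for $0<\xi\le\xi_0$, the function $u\mapsto\int_0^u\chi-\xi u$ has the unique minimizer $\frac34+\xi$. It also has the stationary point $\frac14+\xi$, whose value is larger by $\xi/2$.

We call $[z_0,z_0+\delta]\subset[0,2]$ a *cell* of width $\delta$, height $b$ and level $y_*$ if

$$
h'(z)=y_*+b\,\chi((z-z_0)/\delta)\quad\text{on }[z_0,z_0+\delta],
$$

while $h'\le y_*-b/2$ on $[0,z_0]$ and $h'\ge y_*+b/2$ on $[z_0+\delta,2]$.

Suppose that $0<x+\theta-y_*\le\xi_0b$. Then the lower-level cost decreases to the left of the cell and increases to its right. By rescaling, it has a unique minimizer $z^+$, and $z^-:=z^+-\delta/2$ is stationary. Moreover,

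$$
g(z^-,\theta,x)=\frac\delta2(x+\theta-y_*),\qquad
\ell(z^+,\theta,x)-\ell(z^-,\theta,x)=\frac\delta2(y_*-2x+1).\tag{4.3}
$$

**Lemma 4.5.** Let $\mu$ be a calmness multiplier for (4.2) at $\bar\theta=0$, with $\epsilon_0$ as in Lemma 4.1. Suppose that $h$ has $N$ cells of width $\delta$ and height $b$, whose levels lie in $[0,\frac13]$ and are at least $\tau$ apart. Put $M:=N\delta/(48\tau^2)$. If

$$
b\le\tau\le\epsilon_0,\qquad Nb\le\epsilon_0,\qquad3\xi_0bM\ge1,
$$

then $P(\mu>M)\ge N\tau/(8R)$.

**Proof.** Denote the levels by $y_j$, and let $W:=\bigcup_j(y_j-\tau/2,y_j)$. Then $P(W)=N\tau/(4R)$. For $\theta\in[0,\tau]$, put

$$
E_\theta:=\bigcup_j\Big\{x\in(y_j-\tau/2,y_j):\mu(x)\le M,\ 0<x+\theta-y_j\le\frac1{3M}\Big\}.
$$

Since $1/(3M)\le\xi_0b$, formula (4.3) applies on $E_\theta$, and $P(E_\theta)\le Nb\le\epsilon_0$.

On the $j$th interval we have $y_j-2x+1\ge\frac23$. Replacing $z^+$ by $z^-$ therefore lowers the penalized loss by at least $\frac\delta2(\frac23-\frac13)=\frac\delta6$. Lemmas 4.1 and 4.4 give $\frac\delta6P(E_\theta)\le\theta^2/R$.

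Since $1/(3M)\le\tau/2$, each point of $W\cap\{\mu\le M\}$ lies in $E_\theta$ for a set of $\theta\in[0,\tau]$ of length $1/(3M)$. Integrating over $\theta$ gives

$$
P(W\cap\{\mu\le M\})\le\frac{6M\tau^3}{R\delta}=\frac{N\tau}{8R}.
$$

Subtracting this from $P(W)$ proves the lemma. ∎

The next theorem shows that neither the rate nor the smoothness requirement in Theorem 3.7 can be improved.

**Theorem 4.6.** Consider problem (4.2) at its unique minimizer $\bar\theta=0$, where $V$ has quadratic growth.

- (i) Let $k\ge2$ be an integer, and let $\varepsilon(t)>0$ tend to $0$ as $t\to\infty$. There is $h\in C^k$ such that every calmness multiplier satisfies
$$
\limsup_{t\to\infty}\frac{P(\mu>t)}{\varepsilon(t)\,t^{-\alpha_k}}=\infty.
$$
- (ii) There is $h\in C^{1,1}$ for which no calmness multiplier exists.

**Proof.** Part (i). For $n\ge1$ and a positive integer $N_n$, put

$$
\delta_n:=\frac{2^{-n}}{N_n},\qquad b_n=\tau_n:=2^{-n}\delta_n^{k-1},\qquad M_n:=\frac{N_n\delta_n}{48\tau_n^2}=\frac{2^n}{48\,\delta_n^{2k-2}}.
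$$

Choose $N_n$ so large that $\varepsilon(M_n)\le8^{-n}$.

Divide $[2^{-n},2^{1-n}]$ into $N_n$ intervals of length $\delta_n$. On the $j$th of them, define $h'$ by the cell formula with height $b_n$ and level

$$
\sum_{i>n}N_ib_i+\big(j-\tfrac12\big)b_n.
$$

Since $N_nb_n=4^{-n}\delta_n^{k-2}\le4^{-n}$, all these values of $h'$ lie in $[0,\frac13]$. Adjacent pieces agree and are constant near their common endpoint, so $h'$ is smooth on $(0,1]$.

On the $n$th block, the derivatives of $h'$ of orders $1,\dots,k-1$ are $O(b_n\delta_n^{1-k})=O(2^{-n})$. Also $h'(z)\to0$ as $z\downarrow0$. Extending $h'$ by zero for $z\le0$ therefore gives a $C^{k-1}$ function.

For $z\ge1$, put $h'(z):=h'(1)+A(z-1)^k$, with $A>0$ chosen so that $\int_0^2h'=2$. Then $h(z):=\int_0^zh'$ is $C^k$, and all the intervals above are cells.

Let $\mu$ be any calmness multiplier. We have $\tau_n\to0$, $N_nb_n\to0$ and $b_nM_n=\delta_n^{1-k}/48\to\infty$. Lemma 4.5 therefore applies for all large $n$. Since $M_n^{-\alpha_k}\le\delta_n^{k-2}$ for $n\ge6$, it gives

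$$
P(\mu>M_n)\ge\frac{4^{-n}\delta_n^{k-2}}{8R}\ge\frac{2^n}{8R}\,\varepsilon(M_n)M_n^{-\alpha_k}.
$$

As $M_n\to\infty$, this proves part (i).

Part (ii). Construct a Cantor set in $[0,1]$ as follows. At stage $n$, remove from each of the $N_n:=2^{n-1}$ remaining intervals its open middle interval of length $\delta_n:=1/(4n^2N_n)$. The total length removed is $\pi^2/24<\frac12$. The intervals present at the start of stage $n$ are therefore longer than $2^{-n}$, and their midpoints are at least $2^{-n}$ apart.

Put $h'(z):=z/3$ on the Cantor set. On an interval removed at stage $n$, use the cell formula with height $b_n:=\delta_n/3$ and level equal to one third of its midpoint. Put $h':=0$ for $z\le0$. For $z\ge1$, put $h'(z):=\frac13+A(z-1)$, with $A>0$ chosen so that $\int_0^2h'=2$. Then $h'$ is Lipschitz, and the closures of the removed intervals are cells of $h(z):=\int_0^zh'$.

With $\tau_n:=2^{-n}/3$ and $M_n:=N_n\delta_n/(48\tau_n^2)$, we have

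$$
b_n\le\tau_n,\qquad N_nb_n=\frac1{12n^2},\qquad b_nM_n=\frac{2^n}{128n^4},\qquad N_n\tau_n=\frac16.
$$

If $\mu$ were a calmness multiplier, Lemma 4.5 would give $P(\mu>M_n)\ge1/(48R)$ for all large $n$. This is impossible, because $M_n\to\infty$ and $\mu$ is finite. ∎

In terms of moments, Theorem 3.7(ii) gives $\mathbb E[\mu(X)^p]<\infty$ for $0<p<\alpha_k$. Taking $\varepsilon(t)=1/\log(2+t)$ in Theorem 4.6 gives a problem in which no multiplier has a finite moment of any order $p>\alpha_k$. For $k\ge3$, we do not decide whether the moment of order exactly $\alpha_k$ can always be made finite.

## 5 Applications

### 5.1 Portfolio selection with a nonconvex risk term

Consider the portfolio model of [12, Section 5.2.1] at the population level. The feasible set is the simplex, the predicted return is $\theta^\top x$, and the loss is the SPO loss. Replace the variance term by any polynomial $h(z)$, for example one that also accounts for skewness.

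Suppose that $X$ has a bounded density on a compact set, that $\ell$ is continuous, and that $\mathbb E[Y\mid X=x]$ is bounded. Then Assumptions 1 and 2 hold on a compact neighborhood of any $\bar\theta$ of full column rank.

By Theorem 3.7, stochastic partial calmness holds whenever such a $\bar\theta$ is a strict local minimizer. Under quadratic growth there is a multiplier with tail $O(t^{-1/2})$, for any number of assets and features.

### 5.2 A cubic cost

In (4.2), take $h(z)=(z-1)^3+1$, so that $R=4$. Since $h(z)-\frac34z=z(z-\frac32)^2$, the optimal policy at $\bar\theta=0$ is

$$
\bar z(x)=\begin{cases}0,&x<\frac34,\\[2pt] 1+\sqrt{x/3},&\frac34<x<3,\\[2pt] 2,&x\ge3.\end{cases}
$$

The point $(0,\frac34)$ is a regular switch. There $z^-=0$, $z^+=\frac32$, $\nabla_\theta q=\nabla_xq=\frac32$, and the two losses differ by $\frac38$.

By Lemma 4.4 and Theorems 3.7 and 4.3, the best possible tail has exact order $t^{-1/2}$. The polynomial bound of Theorem 3.7 is therefore optimal, and this problem is stochastically but not uniformly partially calm.

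Subtracting $\theta^2/4$ from the loss makes $V$ constant. Theorem 4.3(iii) then shows that strictness cannot be omitted from Theorem 3.7(i).

Finally, the multiplier in the cubic example does not yield the pointwise optimality system of [12, Theorem 4.4]. For a.e. $x\notin[\frac34,3]$, strict complementarity forces the coderivative multiplier $\eta(x)$ of that system to vanish. On $(\frac34,3)$, the system gives $\eta(x)=(x-1)/h''(\bar z(x))$. Its first line reduces to $\mathbb E[\eta(X)]=0$, whatever $\mu$ is. However,

$$
\mathbb E[\eta(X)]=\frac18\int_{3/2}^2(h'(z)-1)\,dz=\frac3{64}.
$$

The discrepancy is the classical boundary term for an integral over a moving domain [13]. Thus hypothesis (c) of [12, Theorem 4.4], an integrable Lipschitz modulus for the penalized second-stage value, cannot be dropped. It must also be understood on a neighborhood of $\bar\theta$ that does not depend on $x$.

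## References

1. K. Bai, W. Yao, J. J. Ye and J. Zhang. Directional first order approach for a class of bilevel programs. arXiv:2602.22573, 2026.
2. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
3. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.
5. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.
6. D. Drusvyatskiy and A. S. Lewis. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM J. Optim.* 23, 2013.
7. A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science* 68, 2022.
8. M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.
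9. R. Ke, W. Yao, J. J. Ye and J. Zhang. Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* 32, 2022.
10. P. Mehlitz, L. I. Minchenko and A. B. Zemkoho. A note on partial calmness for bilevel optimization problems with linearly structured lower level. *Optim. Lett.* 15, 2021.
11. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
12. Y. Tao and H. Xu. Necessary optimality conditions for integrated learning and optimization problem in contextual optimization. arXiv:2601.16581, 2026.
13. S. Uryasev. Derivatives of probability functions and some applications. *Ann. Oper. Res.* 56, 1995.
14. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.
15. J. J. Ye and D. L. Zhu. Optimality conditions for bilevel programming problems. *Optimization* 33, 1995.
16. J. J. Ye and D. L. Zhu. New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* 20, 2010.
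17. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

## A Appendix

### A.1 Proof of Lemma 2.2

Take $p\in\partial\varphi(y)$ and put $u(\xi):=\varphi(y+\xi)-\varphi(y)-p^\top\xi$. This function is convex, nonnegative and $D$-Lipschitz, and $u(0)=0$. Its mean $\bar u(\rho)$ over the sphere of radius $\rho$ is convex and nondecreasing, with $\bar u(0)=0$. By the divergence theorem and mollification, its right derivative is

$$
\bar u'_+(\rho)=\frac{\nu(B(y,\rho))}{\sigma_d\rho^{d-1}},
$$

where $\sigma_d$ is the area of the unit sphere and $\sigma_1=2$.

Part (i). This follows from $\bar u'_+\le D$.

Part (ii). Let $\|\xi\|\le2r$. By convexity, $u(\xi)$ is at most the mean of $u$ over $B(\xi,2r)\subset B(0,4r)$. Hence

$$
u(\xi)\le2^d\bar u(4r)\le2^{d+2}r\,\bar u'_+(4r).
$$

If $\|\xi\|\le r$ and $0\ne p'\in\partial u(\xi)$, then $r\|p'\|\le u(\xi+rp'/\|p'\|)$. Thus $\|p'\|\le2^{d+2}\bar u'_+(4r)$, which proves (ii).

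Part (iii). Integrate (ii), and use Fubini's theorem and (i). ∎

### A.2 Proof of Lemma 2.3

Suppose that $\omega(y,r)\le r/(2s)$ for all $r>0$. Then $A_F(y)$ is a singleton $\{z\}$, and integration along a segment gives

$$
\varphi(y+\xi)\le\varphi(y)+z^\top\xi+\|\xi\|^2/(4s).
$$

For $z'\in K$, take $\xi:=2s(z'-z)$. Then

$$
F_y(z')\ge\xi^\top z'-\varphi(y+\xi)\ge F_y(z)+s\|z'-z\|^2,
$$

so $y\in G_F(s)$.

Each $y\notin G_F(s)$ therefore has a radius $r_y$ with $\omega(y,r_y)>r_y/(2s)$. This radius satisfies $r_y<2sD$, and Lemma 2.2(ii) gives $r_y^d\le C_ds\,\nu(B(y,4r_y))$.

The lemma is trivial if $sD\ge R$. Otherwise, the balls $B(y,4r_y)$ with $y\in B\setminus G_F(s)$ lie in the ball $B'$ of radius $9R$ concentric with $B$. By the Vitali covering lemma, there is a disjoint subfamily whose fivefold dilates cover $B\setminus G_F(s)$. Lemma 2.2(i) now gives

$$
|B\setminus G_F(s)|\le C_ds\,\nu(B')\le C_d\,sDR^{d-1}.\qquad∎
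$$
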